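# Lower bounds for density-weighted quantile regression in varying coefficient models with longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficient estimating equations for marginal quantile varying coefficient models contain the error densities at zero, which are commonly estimated by the Hendricks–Koenker difference quotient. Zhao, Zhang and Lian obtained the optimal convergence rate with known densities and asked whether it survives this substitution. We show that in general it does not. The denominator of the estimated density converges to a linear function of the covariates that need not be positive. Suppose that the model has an intercept and continuous covariates, and that this function vanishes inside their support. Then every solution of the weighted equations has integrated squared error at least of order $1/\log n$, even if negative weights are set to zero. This holds under working independence and under nonnegative exchangeable or AR(1) working correlations. We also give a Gaussian model without an intercept in which every global minimizer of the feasible quadratic inference function is inconsistent. Conversely, weighted quantile regression keeps the optimal rate if the limiting denominator is uniformly positive or the weights are clipped. The results assume regularity conditions, smoothness greater than one, and a bandwidth range that contains the Hall–Sheather choice.

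**Keywords** Difference quotient · Longitudinal data · Lower bound · Quadratic inference function · Quantile crossing

## 1 Introduction

Varying coefficient models allow the covariate effects in a longitudinal study to change with time. Their marginal quantile version is

$$y_{ij}=X_{ij}^T\alpha(t_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i,\tag{1}$$

where $X_{ij}\in\mathbb R^p$, $t_{ij}\in[0,1]$, and $\epsilon_{ij}$ has conditional $\tau$-th quantile zero. The other conditional quantiles are not required to be linear in $X_{ij}$.

For coefficient functions of smoothness $r$, unweighted spline quantile regression has squared error of order $n^{-2r/(2r+1)}$ (Kim 2007; Wang et al. 2009). Jung (1996) gained efficiency by weighting the estimating equations with a working correlation and the error densities $f_{ij}(0)$. Leng and Zhang (2014) combined such equations through the quadratic inference function (QIF) of Qu et al. (2000), and Zhao et al. (2020) extended this approach to (1). They estimate the densities by the difference quotient of Hendricks and Koenker (1992), but their theory treats the densities as known. Their Remark 1 suggests that accurate weights are not essential, and asks whether this gap can be closed.

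Estimated weights have been justified under a linear scale model (Koenker and Zhao 1994), for consistent nonparametric weights (Zhao 2001), and when the neighboring quantiles are also approximately linear (Belloni et al. 2019). It is well known that the difference quotient relies on linearity near $\tau$ and is negative where the fitted quantiles cross. The usual remedy is to take its positive part (Koenker 2005, Sect. 3.4). Since the estimating equations are unbiased for any bounded weights depending only on the design, one might expect a failure of linearity to cost only a constant factor. We know of no earlier result showing that these weights can destroy the convergence rate.

We prove three results, under the conditions of Sects. 2 and 3. The reciprocal of the estimated density converges to a linear form $X^Tb(t)$.

1. If this form is uniformly positive, weighted quantile regression attains the optimal rate. So does the QIF estimator, under the usual nonsingularity condition.
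2. If the form vanishes inside the support of a continuous design with an intercept, the weighted equations have no solution with integrated squared error below $c/\log n$. This holds however smooth $\alpha$ is, and taking positive parts does not help.
3. The feasible QIF estimator of Zhao et al. (2020), taken as a global minimizer, is inconsistent in a Gaussian model without an intercept that satisfies their conditions.

The second result resembles the slow rates of inverse probability weighting (Khan and Tamer 2010). Here, however, the true weights are bounded. The poles are created by estimation, and their locations depend on the responses being weighted. We handle this dependence by moving only the observations interpolated by one preliminary fit. This randomizes the poles while changing the law of the data negligibly.

Section 2 defines the estimators and gives the positive result. Section 3 contains the lower bounds, and Sect. 4 gives examples, including an explicit transition between the two regimes. Section 5 concludes. All proofs are in the Appendix.

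## 2 Methodology

### 2.1 Estimation with difference quotient weights

Let $\mathcal S$ be the space of $\mathbb R^p$-valued splines of order $d$ on $K$ equal cells of $[0,1]$. Write $\|\cdot\|$ for the $L_2$ norm. For a function $g$, abbreviate
$$g_{ij}=X_{ij}^Tg(t_{ij}),$$
and drop the index $i$ for a generic subject. Put $\psi_\tau(x)=\tau-I(x<0)$ and $\rho_\tau(x)=x\psi_\tau(x)$.

For a bandwidth $h$, the pilot estimators $\check\alpha^\pm$ minimize $\sum_{i,j}\rho_{\tau\pm h}(y_{ij}-s_{ij})$ over $s\in\mathcal S$. Ties are broken by taking the lexicographically smallest coefficient vector. Define

$$\hat b=\frac{\check\alpha^+-\check\alpha^-}{2h}.$$

The *raw* Hendricks–Koenker weight is $w_{ij}=1/\hat b_{ij}$, set to zero if $\hat b_{ij}=0$. We also consider its positive part, its absolute value, and the *clipped* weight $1/\min\{\max(\hat b_{ij},c_1),c_2\}$, where $0<c_1<c_2$ are fixed. The same sample is used at every stage.

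Given working correlation matrices $A_i$, the weighted estimating equations for $s\in\mathcal S$ are

$$\sum_{i}\sum_{j,k}u_{ij}\,w_{ij}\,(A_i^{-1})_{jk}\,\psi_{ik}=0\quad\text{for all }u\in\mathcal S,\tag{2}$$

where $\psi_{ik}=\psi_\tau(y_{ik}-s_{ik})$. As usual, a solution may use any $\psi_{ik}\in[\tau-1,\tau]$ at a zero residual. For $A_i=I$ and nonnegative weights, the solutions are exactly the minimizers of

$$\sum_{i,j}w_{ij}\,\rho_\tau(y_{ij}-s_{ij}).\tag{3}$$

For the QIF, take symmetric basis matrices $M_{1i}=I,M_{2i},\dots,M_{vi}$ that depend only on $m_i$. For $\lambda=(u^{(1)},\dots,u^{(v)})\in\mathcal S^v$, let

$$L_i(\lambda;s)=\sum_{l=1}^v\sum_{j,k}u^{(l)}_{ij}w_{ij}(M_{li})_{jk}\,\psi_\tau(y_{ik}-s_{ik}).$$

The criterion is

$$Q_n(s)=\sup_\lambda\sum_i\{2L_i(\lambda;s)-L_i(\lambda;s)^2\}.\tag{4}$$

This equals $nS^T\Sigma_n^{-1}S$ in the notation of Zhao et al. (2020), with a generalized inverse if some equations are redundant. Because $Q_n$ is piecewise constant, almost every point is a local minimizer. We therefore study global minimizers.

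### 2.2 Theoretical properties

Let $W$ denote the cluster size, covariates and times of a subject. The letters $c$ and $C$ denote positive constants.

- **(A1)** The subjects are independent and identically distributed, and $m$ and the $X_j$ are bounded. The expected number of visits in a set $B\subset[0,1]$ is at most $C|B|$. Moreover, $E\sum_jg_j^2\ge c\|g\|^2$ for all $g\in L_2$.
- **(A2)** Given $W$, the error vector has a density $q(\cdot\mid W)$. Its marginals $f_j$ have $\tau$-th quantile zero, are uniformly bounded and Lipschitz, and satisfy $f_j(0)\ge c$.
- **(A3)** The function $\alpha$ is Hölder of order $r>1$. Also $d\ge r+1$, $K\asymp n^{1/(2r+1)}$, and $h\asymp n^{-\gamma}$ with
$$\frac1{2r+1}<\gamma<\frac{2r-1}{2r+1}.$$
- **(A4)** The function $b$ defined by the following equations is Lipschitz:
$$E\sum_jg_j\{f_j(0)b_j-1\}=0\quad\text{for all }g\in L_2.\tag{5}$$

The choice $\gamma=1/3$ of Hall and Sheather (1988) satisfies (A3) for every $r>1$. Equation (5) says that

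$$b(t)=\{E(f(0)XX^T\mid t)\}^{-1}E(X\mid t).$$

This is the familiar formula for the derivative in $\tau$ of a possibly misspecified quantile regression coefficient; see Angrist et al. (2006) for such coefficients. Thus $X^Tb(t)$ is a weighted linear projection of $1/f(0)$, and it can be negative.

**Proposition 1** *Under (A1)–(A4), there is $\nu>0$ such that, with probability tending to one,*
$$\|\check\alpha^\pm-\alpha\|_\infty+\|\hat b-b\|_\infty\le n^{-\nu}.$$

For the QIF we use the usual nonsingularity condition.

- **(A5)** When the weights are computed from $b$ in place of $\hat b$, we have $EL(\lambda;\alpha)^2\ge c\sum_l\|u^{(l)}\|^2$ for all $\lambda$.

**Theorem 1** *Assume (A1)–(A4). Suppose either that the weights are clipped, or that $X_j^Tb(t_j)\ge c$ almost surely and any of the four weights is used. Then every minimizer $\hat\alpha$ of (3) satisfies*
$$\|\hat\alpha-\alpha\|^2=O_p\big(n^{-2r/(2r+1)}\big).$$
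*If (A5) also holds, the same is true of every global minimizer of (4).*

**Remark 1** Positivity is automatic if $1/f_j(0)$ is a varying coefficient linear function of $X_j$. In that case, and under the conditions above, the gap noted by Zhao et al. (2020) can be closed.

## 3 Lower bounds

### 3.1 A logarithmic bound for continuous covariates

Suppose now that $X_j=(1,Z_j^T)^T$.

- **(A6)** The measure $B\mapsto E\sum_jI\{(Z_j,t_j)\in B\}$ has a bounded density. This density is bounded away from zero near a point $(z_0,t_0)$ with $0<t_0<1$ and $(1,z_0^T)b(t_0)=0$. Also, for all $B$ and $x>0$,
$$E\sum_{j\ne k}I\{(Z_j,t_j)\in B,\ |t_k-t_j|\le x\}\le Cx|B|.$$
- **(A7)** The density $q(\cdot\mid W)$ is positive and continuously differentiable. The variable $G=\sup_{|x|\le1}|\nabla\log q(\epsilon+x\mid W)|$ satisfies $E(G\mid W)\le C$.
- **(A8)** The matrices $A_i^{-1}$, which may depend on the data, have uniformly bounded entries, nonpositive off-diagonal entries, and row sums at least $c$.

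The substantive assumption is the zero in (A6). The rest of (A6) allows subject-level covariates and fixed gaps between visits. Condition (A7) covers nonsingular multivariate normal and $t$ errors whose scales are bounded above and below. Condition (A8) covers working independence, and exchangeable or AR(1) matrices with parameter in a compact subset of $[0,1)$.

**Theorem 2** *Assume (A1)–(A4) and (A6)–(A8). Use the raw weights, their positive parts, or their absolute values. There is $c>0$ such that, with probability tending to one, every solution $\hat\alpha$ of (2) satisfies*
$$\|\hat\alpha-\alpha\|^2\ge\frac{c}{\log n}.$$
*In particular, this holds for every minimizer of (3) with positive-part weights.*

**Remark 2** Suppose that the design density is supported on $\mathcal Z\times[0,1]$ and bounded below there, where $\mathcal Z$ is a convex body. Let $b_*$ be the minimum of $(1,z^T)b(t)$ over this set. By (5), the form is positive somewhere for each $t$, so $b_*<0$ gives an interior zero. Under the remaining conditions, the sign of $b_*$ therefore decides the behavior of positive-part weighted quantile regression. Theorem 1 applies if $b_*>0$, and Theorem 2 applies if $b_*<0$.

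**Remark 3** The logarithm arises as follows. A cell contains about $N=n/K$ visits, and their absolute weights typically sum to order $N\log n$. In a fraction of order $1/\log n$ of the cells, one visit is so close to the pole that it outweighs all the others together. The fitted curve must then pass through that single response.

### 3.2 Inconsistency of the feasible QIF estimator

A minimizer of the QIF need not solve (2), so it requires a separate argument. Let $p=1$, $m_i=2$, $\tau=1/2$, and

$$y_{ij}=X_i(\alpha+e_{ij}).\tag{6}$$

Here $\alpha$ is constant, $X_i$ equals $-1$ or $2$ with equal probabilities, the $t_{ij}$ are uniform, and the $e_{ij}$ are standard normal. All these variables are independent. Use the exchangeable basis $M_1=I$, $M_2=\mathbf 1\mathbf 1^T-I$.

**Theorem 3** *In model (6), assume (A3) and use the raw weights. For any global minimizer $\hat\alpha$ of (4) and every sequence $a_n\to0$,*
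$$P(\|\hat\alpha-\alpha\|\le a_n)\to0.$$
*If $\gamma<(2r-1)/(4r+2)$, this also holds when the pilots are global minimizers of the unweighted QIF at levels $1/2\pm h$. In contrast, with the true densities as weights, $\|\hat\alpha-\alpha\|^2=O_p(n^{-2r/(2r+1)})$.*

**Remark 4** Cubic splines with $r=3$ and $\gamma=1/3$ meet the extra condition. Theorem 3 therefore covers the estimator defined by Eq. (6) and Remark 1 of Zhao et al. (2020), including their pilots and bandwidth. The proof also shows that restricting the search to a fixed neighborhood of $\alpha$ does not restore consistency.

## 4 Examples

In both examples, $m_i$ is uniform on $\{2,3\}$, the $t_{ij}$ are uniform, and the $Z_{ij}$ are identically distributed. These variables are all independent. The responses are

$$y_{ij}=\alpha_0(t_{ij})+\alpha_1(t_{ij})Z_{ij}+\sigma(Z_{ij})\{e_{ij}-\Phi^{-1}(\tau)\}.$$

Given the design, the $e_{ij}$ are standard normal with a common within-subject correlation in $[0,1)$. We assume (A3).

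Put $\mu_k=E\{Z^k/\sigma(Z)\}$. Solving (5) shows that $(1,z)b$ is a positive multiple of

$$(\mu_2-\mu_1EZ)+(\mu_0EZ-\mu_1)z.\tag{7}$$

**Example 1** Let $Z$ be uniform on $[0,1]$ and $\sigma(z)=e^{\kappa z}$ with $\kappa>0$. The slope in (7) is positive, and the intercept has the sign of $\mu_2/\mu_1-1/2$. The ratio $\mu_2/\mu_1$ is the mean of the density proportional to $ze^{-\kappa z}$, so it decreases strictly from $2/3$ to $0$. It equals $1/2$ at the positive root $\kappa_*\approx2.69$ of

$$(4-\kappa)e^\kappa=4+3\kappa+\kappa^2.$$

For $\kappa<\kappa_*$, positive-part weighted quantile regression has squared error $O_p(n^{-2r/(2r+1)})$. For $\kappa>\kappa_*$, its squared error is at least $c/\log n$ with probability tending to one. The clipped estimator has the optimal rate for every $\kappa$.

**Example 2** Let $Z$ be standard normal conditioned on $[-R,R]$, and let $\sigma(z)=1+\eta\tanh z$ with $0<\eta<1$. As $R\to\infty$, both coefficients in (7) have finite limits, and the limiting slope is positive. The zero therefore lies in $(-R,R)$ for any sufficiently large fixed $R$. Thus Theorem 2 applies to models in which the ratio of the largest to the smallest error variance is arbitrarily close to one.

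## 5 Concluding remarks

The known-density assumption cannot simply be removed from the theory of Zhao et al. (2020). Difference quotient weights can reduce a polynomial rate to a logarithmic one, or remove consistency altogether. Discarding negative weights leaves the large positive weights next to the crossing untouched. Clipping the denominator controls both and restores the rate.

We have not proved an upper bound matching Theorem 2, or treated the boundary case $b_*=0$. Theorem 2 concerns solutions of (2), and the behavior of QIF minimizers under (A6) remains open. The induced smoothing criterion is not covered by our results.

## Appendix: Proofs

Write $\delta_n=(K/n)^{1/2}\asymp K^{-r}$, and write "w.h.p." for "with probability tending to one". Let $\mathbb P_n$ be the average over subjects and $P$ the expectation for a new subject, with any random splines held fixed.

### A.1 Preliminaries

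We use standard spline facts (de Boor 2001). The B-splines $B_k$ are nonnegative and sum to one. The coefficient vector of $s$ has Euclidean norm at most $C\sqrt K\|s\|$. On each cell $I$, $\sup_I|s|^2\le CK\int_I|s|^2$. Hence

$$\|s\|_\infty\le C\sqrt K\|s\|,\qquad \sum_I\sup_I|s|\le CK\|s\|.\tag{8}$$

There are $\bar\alpha,\bar b\in\mathcal S$ with $\|\bar\alpha-\alpha\|_\infty\le CK^{-r}$ and $\|\bar b-b\|_\infty\le C/K$.

We also use two probabilistic facts.

**(F1)** If $V_i$ are i.i.d. vectors with $|V_i|^2\le CK$, then
$$E\|(\mathbb P_n-P)VV^T\|_F^2\le CK^2/n\to0.$$
If they are also centered and their covariance has bounded operator norm, then $n|\mathbb P_nV|^2=\operatorname{tr}\operatorname{Cov}(V)+O_p(\sqrt K)$. Both statements follow by computing variances. In particular, $\mathbb P_n\sum_js_j^2\asymp\|s\|^2$ uniformly on $\mathcal S$ w.h.p. The design then has full rank, and the pilots are well defined.

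**(F2)** For a uniformly bounded VC-type class with fixed characteristics, w.h.p.

$$|(\mathbb P_n-P)\phi|\le C\Big\{\Big(\frac{P\phi^2\log n}{n}\Big)^{1/2}+\frac{\log n}n\Big\}\quad\text{for all }\phi.$$

This follows from Giné and Guillou (2002, Theorem 2.1), applied to dyadic ranges of $P\phi^2$. We use it for functions built from a bounded number of polynomials of bounded degree and indicators of polynomial inequalities. For example, it shows that every cell contains at most $Cn/K$ visits w.h.p.

**Lemma 1** *Fix $R$, a bounded Lipschitz function $\omega$, a bounded function $a(W)$ and indices $j,k$. For any sequence of levels $\tau_n$, consider*
$$\phi=a(W)\,u_j\,\omega(\beta_j)\,\psi_{\tau_n}(y_k-s_k),$$
*where $u,\beta,s\in\mathcal S$ have norms at most $R$. Then $\sup|(\mathbb P_n-P)\phi|=O_p(\delta_n)$. For each fixed $\sigma\in(0,1/2)$, w.h.p.*
$$\sup_{P(\phi-\phi')^2\le\sigma^2}|(\mathbb P_n-P)(\phi-\phi')|\le C\sigma\sqrt{\log(1/\sigma)}\,\delta_n,$$
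*where $C$ does not depend on $\sigma$.*

*Proof.* Round the B-spline coefficients to multiples of $\varepsilon\le1$. This moves a spline by at most $C\varepsilon$ uniformly. By comparison with the volume of a Euclidean ball of radius $C\sqrt K$, there are at most $(C/\varepsilon)^{CK}$ rounded triples $(u',\beta',s')$. Moreover,

$$|\phi-\phi'|\le C\varepsilon\{1+|u'(t_j)|\}+C|u'(t_j)|\,I(|y_k-s'_k|\le C\varepsilon).$$

The right side has $L_2(P)$ norm at most $C\sqrt\varepsilon$. The class and its differences therefore have bracketing entropy at most $CK\log(C/\varepsilon)$. They are bounded by $C\sqrt K$.

Lemma 3.4.2 of van der Vaart and Wellner (1996) bounds the expected supremum by
$$Cn^{-1/2}J_\sigma\Big\{1+\frac{J_\sigma\sqrt K}{\sigma^2\sqrt n}\Big\},$$
where $J_\sigma\le C\sigma\{K\log(1/\sigma)\}^{1/2}$ is the entropy integral. The factor in braces tends to one. By Talagrand's inequality (Bousquet 2002), w.h.p. the supremum is at most twice its mean plus $C\{(\log n/n)^{1/2}+\sqrt K\log n/n\}=o(\delta_n)$. The first assertion follows in the same way from a constant variance bound. ∎

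**Lemma 2** *Let $\omega$ be Lipschitz with values in $[c,C]$, and let $\hat\beta\in\mathcal S$ have norm $O_p(1)$. Define*
$$R_n(s)=\sup_{u\in\mathcal S,\ \|u\|=1}\Big|\mathbb P_n\sum_ju_j\,\omega(\hat\beta_j)\,\psi_{\tau_n}(y_j-s_j)\Big|.$$
*Suppose that $s^0\in\mathcal S$ satisfies $\|s^0-\alpha\|_\infty\to0$, and that $\delta_n\le\eta_n=o(K^{-1/2})$. If $R_n(s^0)+R_n(\hat s)=O_p(\eta_n)$, then $\|\hat s-s^0\|=O_p(\eta_n)$. Any values in $[\tau_n-1,\tau_n]$ may be used at the zero residuals of $\hat s$.*

*Proof.* Suppose that $\|\hat s-s^0\|>M\eta_n$, and put $u=(\hat s-s^0)/\|\hat s-s^0\|$. The score in direction $u$, evaluated at $s^0+\theta u$, is nonincreasing in $\theta$. Its decrease between $0$ and $M\eta_n$ is therefore at most $R_n(s^0)+R_n(\hat s)$.

By (8), $M\eta_n\|u\|_\infty\to0$. Conditions (A1) and (A2) and Lemma 1 then show that the decrease is at least $cM\eta_n-O_p(\delta_n)$. The limiting probability that both bounds hold tends to zero as $M\to\infty$. ∎

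### A.2 Proof of Proposition 1

Apply Lemma 2 with $\omega=1$, $\tau_n=\tau\pm h$, $s^0=\bar\alpha$ and $\eta_n=h+\delta_n$. This gives

$$\Delta:=\max_\pm\|\check\alpha^\pm-\alpha\|_\infty=O_p\{\sqrt K(h+\delta_n)\}.$$

The responses have a joint conditional density, so almost surely no spline interpolates more than $pd$ responses in one cell. Subtracting the optimality conditions of the two pilots and using (8), we obtain

$$\Big|\mathbb P_n\sum_ju_j\{2h-I(y_j<\check\alpha_j^+)+I(y_j<\check\alpha_j^-)\}\Big|\le\frac{CK}{n}\|u\|.$$

The part of this function belonging to a cell $I$, divided by $\sup_I|u|$, has second moment at most $Ch(1+\|\hat b\|_\infty)/K$. Apply (F2), sum over the cells, and divide by $2h$. W.h.p., for all $u\in\mathcal S$,

$$\Big|P\sum_ju_j(1-\bar f_j\hat b_j)\Big|\le C\Big\{\frac{K(1+\|\hat b\|_\infty)\log n}{nh}\Big\}^{1/2}\|u\|.$$

Here $\bar f_j$ is the average of $f_j$ between $(\check\alpha^--\alpha)_j$ and $(\check\alpha^+-\alpha)_j$, so $\bar f_j=f_j(0)+O(\Delta)$. Now use (5), take $u=\hat b-\bar b$, and apply (A1) and (8). We get

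$$\|\hat b-\bar b\|_\infty\le C\big(\sqrt K\Delta+K^{-1/2}\big)+C\Big\{\frac{K^2\log n}{nh}(1+\|\hat b\|_\infty)\Big\}^{1/2}.$$

By (A3), each of $Kh$, $K\delta_n$ and $K^2/(nh)$ decays as a power of $n$. Since $\bar b$ is bounded, the result follows. ∎

### A.3 Proof of Theorem 1

By Proposition 1, in each case $w_{ij}=\omega(\hat b_{ij})$ w.h.p. for a fixed Lipschitz function $\omega$ with values in $[c,C]$. At $\bar\alpha$, the population score is $O(K^{-r})$ for every fixed value of $\hat b$. Lemma 1 therefore gives $R_n(\bar\alpha)=O_p(\delta_n)$. A minimizer of (3) has $R_n=0$ for suitable values at its zero residuals, so Lemma 2 proves the first assertion.

For the QIF, write $\|\lambda\|^2=\sum_l\|u^{(l)}\|^2$ and note that
$$Q_n=n\sup_\lambda\frac{(\mathbb P_nL)^2}{\mathbb P_nL^2},$$
with $0/0=0$. The preceding argument gives $|\mathbb P_nL(\lambda;\bar\alpha)|\le O_p(\delta_n)\|\lambda\|$ uniformly in $\lambda$. By (A5), (F1) and Proposition 1, $\mathbb P_nL(\lambda;\bar\alpha)^2\ge c\|\lambda\|^2$ w.h.p. Hence $Q_n(\hat\alpha)\le Q_n(\bar\alpha)=O_p(K)$.

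Also, w.h.p. $\mathbb P_nL(\lambda;s)^2\le C\|\lambda\|^2$ for all $\lambda$ and $s$. Since $M_1=I$, it follows that $Q_n(s)\ge cnR_n(s)^2$. Thus $R_n(\hat\alpha)=O_p(\delta_n)$, and Lemma 2 applies. ∎

### A.4 Proof of Theorem 2

The first coordinate of (5) implies $|b(t)|\ge c$. Since $(1,z_0^T)b(t_0)=0$, the slope part of $b(t_0)$ is nonzero. By (A6), we can therefore choose an interval $\mathcal T$ around $t_0$ and $\eta_0>0$ with the following property. If $\|\beta-b\|_\infty\le\eta_0$, and $I\subset\mathcal T$ and $V\subset\mathbb R$ are intervals, then

$$E\sum_jI(t_j\in I,\ \beta_j\in V)\le C|I||V|.\tag{9}$$

If $V\subset[-\eta_0,\eta_0]$, the same expectation is at least $c|I||V|$.

Let $H^\pm$ be the sets of visits at which the pilots have zero residual. Part (a) below is a form of the sign invariance of regression quantiles (Koenker and Bassett 1978).

**Lemma 3**

*(a) Suppose the responses are changed, and a spline $s$ has at every visit the same residual sign, including zero, as $\check\alpha^+$ had before. Then $s$ is the new upper pilot. The same holds for the lower pilot.*

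*(b) If $x_n=o(1/n)$, then w.h.p. no residual of either pilot has absolute value in $(0,x_n]$.*

*(c) The number of visits in $H^+\cap H^-$ with times in $\mathcal T$ is $o_p(K)$.*

*Proof.* (a) Small increments of the check loss depend only on the design and the residual signs. By convexity, these increments determine whether a point is the lexicographically smallest minimizer.

(b) By (A7),
$$\int\sup_{e_j}q(e\mid W)\,de_{-j}\le\int|\partial_jq(e\mid W)|\,de\le C.$$
Hence, given the design, $y_{ij}$ has probability at most $Cx$ of lying in a set of measure at most $x$ determined by the other data.

Fix all the data except $y_{ij}$. By (a), all values of $y_{ij}$ that give a positive residual give the same fit, since any two of them can be raised to a common value. The same holds for negative residuals. The values giving an absolute residual in $(0,x_n]$ thus have measure at most $2x_n$. A union bound over the visits proves (b).

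(c) Let $E_0$ be the event on which Proposition 1 holds and (F2) holds for the functions $\phi$ below. Again fix all the data except $y_{ij}$. Suppose that two values $y<y'$ both give a sample in $E_0$ with $(i,j)\in H^+$. Let $s,s'$ be the upper pilots, and let $\psi,\psi'$ be the vectors in their optimality conditions. Put $g=s'-s$. Summing over all visits $l$,

$$\sum_lg_l(\psi_l-\psi_l')=0.$$

Every term other than that of $(i,j)$ is nonnegative, and it equals $|g_l|$ if $y_l$ lies strictly between the two fits. The term of $(i,j)$ has absolute value at most $g_{ij}=y'-y$.

Let $I$ be the cell containing $t_{ij}$, let $D=\sup_I|g|$, and define

$$\phi=D^{-1}\sum_k|g_k|\,I(t_k\in I,\ y_k\text{ lies strictly between }s_k\text{ and }s_k').$$

The identity above gives $n\mathbb P_n\phi\le C$. Both fits are uniformly close to $\alpha$, so (A1) and (A2) give $P\phi\ge cD/K$. Since $P\phi^2\le CP\phi$, (F2) gives $n\mathbb P_n\phi\ge nP\phi/2-C\log n$. Consequently

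$$y'-y\le CD\le CK\log n/n.$$

Given the design, the probability that $E_0$ holds and $(i,j)\in H^+$ is therefore at most $CK\log n/n$.

A visit in $H^+\cap H^-$ has $\hat b_{ij}=0$, and so $|b_{ij}|\le Cn^{-\nu}$ on $E_0$. By (9), the expected number of visits in $\mathcal T$ with $|b_{ij}|\le Cn^{-\nu}$ is at most $Cn^{1-\nu}$. The count in (c), restricted to $E_0$, thus has expectation at most $Cn^{-\nu}K\log n=o(K)$. ∎

Let $I_k$ be the support of $B_k$, and put $\chi_k=\sum_{|k'-k|<d}B_{k'}$. Then $0\le\chi_k\le1$, and $\chi_k=1$ on $I_k$. Choose a set $\mathcal K$ of at least $cK$ indices for which the $\chi_k$ have disjoint supports inside $\mathcal T$. Put

$$N=n/K,\qquad \mu=A_0\log n,\qquad \ell=\mu/N,$$

where $A_0$ is a large constant.

**Lemma 4** *There is $c_0>0$ such that the following holds w.h.p. For every $k\in\mathcal K$ and every $\beta\in\mathcal S$ with $\|\beta-b\|_\infty\le\eta_0$, at least $c\mu$ visits $l$ in $I_k$ satisfy*

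$$B_k(t_l)\ge c_0,\qquad|\epsilon_l|\ge c_0,\qquad|\beta_l|\le\ell/2,$$

$$\min_{l'\ne l}|\beta_{l'}-\beta_l|\ge\frac1N,\qquad\sum_{l'\ne l}\frac1{|\beta_{l'}-\beta_l|}\le CN\log n.\tag{10}$$

*Here $l'$ ranges over the visits in $I_k$.*

*Proof.* First fix $k$ and $\beta$. Call a subject *active* if it has a visit in $I_k$ with $|\beta_l|\le\ell/2$. Call it a *candidate* if it has exactly one visit in $I_k$, and that visit satisfies $B_k(t_l)\ge c_0$, $|\epsilon_l|\ge c_0$ and $|\beta_l|\le\ell/4$.

For small $c_0$, both events have probability of order $\ell/K$. This follows from (9), its lower bound and (A2), because the last part of (A6) bounds the contribution of subjects with a second visit in $I_k$ by $C\ell/K^2$. The number of active subjects therefore lies in $[c\mu,C\mu]$, except with probability $2e^{-c\mu}$.

Condition on the set of active subjects, which are then i.i.d. Call a candidate *isolated* if no other subject has a visit in $I_k$ whose value of $\beta$ is within $2/N$ of its own. Only active subjects can violate this, and by (9) each does so with probability at most $C/\mu$. Every active subject is thus an isolated candidate with probability at least $c(1-C/\mu)^{C\mu}\ge c'$.

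Replacing one subject changes the number of isolated candidates by a bounded amount, since each visit can spoil at most two of them. By the bounded differences inequality, there are at least $c\mu$ isolated candidates, except with probability $e^{-c\mu}$. None of these constants depends on $A_0$.

The restrictions of the admissible $\beta$ to $I_k$ form a bounded set of fixed dimension. They have a uniform $n^{-2}$-net with at most $n^C$ elements. For large $A_0$, a union bound over the nets and over $k$ proves all the assertions except the last inequality in (10).

By (9) and (F2), w.h.p. every interval of length $\ell$ contains at most $C\mu$ of the values $\beta_{l'}$, for all $k$ and $\beta$. These values are bounded. The sum in (10) is therefore at most

$$C\mu N+\sum_{1\le j\le C/\ell}\frac{C\mu}{j\ell}\le CN\log n.\qquad∎$$

We now prove the theorem in three steps.

*Step 1: a dominant visit is interpolated.* Call a visit $l$ in $I_k$ *dominant* if $B_k(t_l)\ge c_0$, $|\epsilon_l|\ge c_0/2$, $\hat b_l>0$, and

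$$\sum_{l'\ne l,\ t_{l'}\in I_k}\frac1{|\hat b_{l'}|}\le\frac{\varepsilon}{\hat b_l},$$

where $\varepsilon$ is a small constant. Take $u=(B_k,0,\dots,0)^T$ in (2). For each of the three choices of weights, a dominant visit $l=(i,j)$ must satisfy $|(A_i^{-1}\psi_i)_j|\le C\varepsilon$.

If its residual is positive, then $\psi_{ij}=\tau$ is the largest coordinate of $\psi_i$, and (A8) gives $(A_i^{-1}\psi_i)_j\ge c\tau$. A negative residual similarly gives $(A_i^{-1}\psi_i)_j\le-c(1-\tau)$. For small $\varepsilon$, the residual must therefore be zero.

It follows that $|(\hat\alpha-\alpha)_l|\ge c_0/2$, and hence $\int_{I_k}|\hat\alpha-\bar\alpha|^2\ge c/K$. Let $\mathcal B$ be the event that at least $cK/\log n$ of the intervals $I_k$, $k\in\mathcal K$, contain a dominant visit. Since $\|\bar\alpha-\alpha\|=O(K^{-r})$, it suffices to prove $P(\mathcal B)\to1$ for some $c>0$.

*Step 2: moving the poles.* By (A3), $nh\ell=A_0hK\log n\to0$. Let $E$ be the event on which:

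- the conclusions of Proposition 1 and Lemma 4 hold;
- every nonzero pilot residual exceeds $2h\ell$ in absolute value;
- at least half of the indices in $\mathcal K$ are *free*, meaning that the support of $\chi_k$ contains no visit of $H^+\cap H^-$;
- $h\ell\sum_iG_i\le(nh\ell)^{1/2}$.

Proposition 1, Lemmas 3 and 4 and Markov's inequality give $P(E)\to1$.

For $\theta\in[-\ell,\ell]^{\mathcal K}$, put $\zeta=\sum_{k\text{ free}}\theta_k\chi_k$. Define a map $T_\theta$ on $E$ by adding $2h\zeta(t_l)$ to $y_l$ for each $l\in H^+$, leaving all other data unchanged.

Write $\mathbf e=(1,0,\dots,0)^T$. For the new responses, $\check\alpha^++2h\zeta\mathbf e$ has the same residual signs as $\check\alpha^+$ had before. The signs for $\check\alpha^-$ are also unchanged, because no visit of $H^-$ is moved. By Lemma 3(a), $T_\theta$ preserves $H^+$ and $H^-$, and it replaces $\hat b$ by $\hat b+\zeta\mathbf e$.

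For fixed $\theta$, the image determines $H^\pm$, hence the free indices, and hence the original sample. So $T_\theta$ is injective. For each design it is a translation on each of finitely many pieces, so it preserves Lebesgue measure in the responses. By (A7) and the last requirement in $E$, it multiplies the conditional density by a factor $1+o(1)$, uniformly on $E$ and in $\theta$. Therefore

$$P(\mathcal B)\ge\{1-o(1)\}\,P(E\cap T_\theta^{-1}\mathcal B).\tag{11}$$

*Step 3: averaging over the moves.* Fix a sample in $E$, and let the $\theta_k$ be independent and uniform on $[-\ell,\ell]$. For a free $k$, the new denominators in $I_k$ are $\hat b_l+\theta_k$.

Let $l$ be one of the visits supplied by Lemma 4 for $\beta=\hat b$, and suppose that

$$0<\hat b_l+\theta_k\le\frac{\varepsilon'}{N\log n}.\tag{12}$$

Then $|\hat b_{l'}+\theta_k|\ge|\hat b_{l'}-\hat b_l|/2$ for every other visit in $I_k$. By (10), $l$ is dominant in the transformed sample if $\varepsilon'$ is a small enough constant.

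The intervals of $\theta_k$ defined by (12) are disjoint and lie in $[-\ell,\ell]$. Their total length is at least $c\mu/(N\log n)=c\ell/\log n$. Thus (12) holds for some $l$ with probability at least $c/\log n$, independently over the free indices.

There are at least $cK$ free indices, and $K/\log n\to\infty$. By Chebyshev's inequality, the transformed sample lies in $\mathcal B$ with $\theta$-probability tending to one, uniformly on $E$. Integrating (11) over $\theta$ gives $P(\mathcal B)\to1$. ∎

### A.5 Proof of Theorem 3

By equivariance we may take $\alpha=0$. Here $f_j(0)=(2\pi)^{-1/2}/|X|$, so $b=\sqrt{2\pi}/3$. Let
$$\Lambda=\Big\{(u,v)\in\mathcal S^2:\int_0^1v=0\Big\},$$
which has dimension $2K+O(1)$.

*Step 1: the pilots and the known-density estimator.* With unit weights or the true densities, the pair $(u,v)=(1,-1)$ gives $L=0$. The supremum in (4) may then be restricted to $\Lambda$.

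With unit weights at level $1/2\pm h$, the constant $s^\pm=\Phi^{-1}(1/2\pm h/3)$ satisfies $E(X\psi_j)=0$. Hence $PL=0$ at $s^\pm$. Conditional independence of the two errors gives $PL^2\ge c(\|u\|^2+\|v\|^2)$ on $\Lambda$.

The QIF argument in Sect. A.3, with $s^\pm$ in place of $\bar\alpha$, shows that the QIF pilots are within $O_p(\delta_n)$ of $s^\pm$. The same argument, with $h=0$ and the true densities, proves the last assertion of the theorem.

Since $s^\pm/h\to\pm b$, the QIF pilots give
$$\|\hat b-b\|_\infty=O_p\{K/(h\sqrt n)\}+o(1).$$
This is $o_p(1)$ under the stated condition on $\gamma$. For the ordinary pilots, Proposition 1 applies. The remaining steps use only $\|\hat b-b\|_\infty=o_p(1)$.

*Step 2: the weights cancel the covariate.* With raw weights, $X_iw_{ij}=1/\hat b(t_{ij})$. The pair $(\hat b,-\hat b)$ gives $L=0$, and $\int\hat b\ne0$ w.h.p. We may therefore again restrict (4) to $\Lambda$. After rescaling $\lambda=(u,v)$ by the constant $b$, the function in (4) is $L(\lambda;s,\hat b)$, where

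$$L(\lambda;s,\beta)=\{\tilde u(t_1)+\tilde v(t_2)\}\psi_1(s)+\{\tilde u(t_2)+\tilde v(t_1)\}\psi_2(s),$$

$\tilde u=bu/\beta$ and $\tilde v=bv/\beta$. For fixed $s$, almost surely

$$\psi_j(s)=\tfrac12\operatorname{sign}(X)\operatorname{sign}\{e_j-s(t_j)\}.$$

The sign of $X$ is symmetric and independent of the times and the $e_j$. Hence $PL(\lambda;s,\beta)=0$ for every $s$.

Give $\Lambda$ the inner product with norm
$$\|\lambda\|_*^2=PL(\lambda;0,b)^2=\tfrac12(\|u\|^2+\|v\|^2),$$
and define $S(s)\in\Lambda$ by $\langle\lambda,S(s)\rangle_*=\mathbb P_nL(\lambda;s,b)$. By (F1),

$$\|S(0)\|_*^2=\{2+o_p(1)\}\delta_n^2,\qquad\mathbb P_nL(\lambda;0,b)^2=\{1+o_p(1)\}\|\lambda\|_*^2,\tag{13}$$

uniformly in $\lambda$. Lemma 1 and the uniform convergence of $\hat b$ give, uniformly in $\lambda$ and $\|s\|\le1$,

$$\begin{aligned}\mathbb P_nL(\lambda;s,\hat b)&=\langle\lambda,S(s)\rangle_*+o_p(\delta_n)\|\lambda\|_*,\\ \mathbb P_nL(\lambda;s,\hat b)^2&=\mathbb P_nL(\lambda;s,b)^2+o_p(1)\|\lambda\|_*^2.\end{aligned}\tag{14}$$

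Put $\xi_1=u(t_1)+v(t_2)$ and $\xi_2=u(t_2)+v(t_1)$. Since $\psi_j^2=1/4$,

$$|L(\lambda;s,b)^2-L(\lambda;0,b)^2|\le|\xi_1\xi_2|\,I\{\psi(s)\ne\psi(0)\}.\tag{15}$$

*Step 3: the criterion near the truth.* Take $\lambda=S(0)$. For each $t$, both $u(t)$ and $v(t)$ are averages of independent centered variables that are bounded by $CK$ and have variance at most $CK$. Their fourth moments are at most $C\delta_n^4$. Thus $\|u\|_4+\|v\|_4=O_p(\delta_n)$.

For $\|s\|\le a_n$, each term of $L(\lambda;s,b)-L(\lambda;0,b)$ has second moment at most
$$C(\|u\|_4^2+\|v\|_4^2)\|s\|=o_p(\delta_n^2).$$
Lemma 1, applied to $\lambda/\delta_n$, gives $\langle\lambda,S(s)\rangle_*=\|S(0)\|_*^2+o_p(\delta_n^2)$ uniformly.

We may assume $a_n>0$. A sign can change only if $|e_j|\le\sqrt{a_n}$ or $|s(t_j)|>\sqrt{a_n}$. Since $\mathbb P_ns(t_j)^2\le Ca_n^2$ w.h.p., the fraction of subjects with a sign change is $o_p(1)$ uniformly. The bound on the cell counts gives $\mathbb P_n\xi_j^4=O_p(\delta_n^4)$. By the Cauchy–Schwarz inequality, the empirical mean of (15) is $o_p(\delta_n^2)$.

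Substituting this $\lambda$ in (4), and using (13) and (14), yields

$$\inf_{\|s\|\le a_n}Q_n(s)\ge\{2-o_p(1)\}K.\tag{16}$$

*Step 4: a smaller value elsewhere.* Fix a small $a>0$; the constants below do not depend on $a$. Choose at least $cK$ interior B-splines with disjoint supports. For $\sigma_k\in\{0,1\}$, put $s_\sigma=a\sum_k\sigma_kB_k$. Then

$$S(s_\sigma)-S(0)=\sum_k\sigma_kD_k,\qquad D_k=S(aB_k)-S(0).$$

By Lemma 1, w.h.p. this difference has norm at most $C\{a\log(1/a)\}^{1/2}\delta_n$ for all $\sigma$.

Let $\mathcal L=\{i:\min_j|e_{ij}|\le a\}$. Write $S(0)=S'+S''$, where $S''$ is the contribution of $\mathcal L$, and write $S'=(u',v')$. Membership of $\mathcal L$ is independent of the signs and the times. By (F1), w.h.p.
$$\|S''\|_*\le C\sqrt a\,\delta_n,\qquad\|S'\|_*\le C\delta_n,\qquad\|v'\|\ge c\delta_n.$$
With $Y_k=\langle S',D_k\rangle_*$, it follows that

$$\|S(s_\sigma)\|_*^2\le\|S(0)\|_*^2+2\sum_k\sigma_kY_k+Ca\log(1/a)\,\delta_n^2.\tag{17}$$

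Condition on $\mathcal L$ and on the subjects outside it, which fixes $S'$. W.h.p. the bounds on $S'$ hold and $|\mathcal L|\ge nP(i\in\mathcal L)/2$. With $\xi_{ij}$ computed from $S'$,

$$Y_k=-\frac1n\sum_{i\in\mathcal L}\operatorname{sign}(X_i)\sum_{j=1}^2\xi_{ij}\,I\{0<e_{ij}<aB_k(t_{ij})\}.$$

The summands are conditionally independent and symmetric. Since $\int v'=0$, we have $E(\xi_1^2\mid t_1)\ge\|v'\|^2$. Restricting to the event $\{0<e_1<aB_k(t_1),\ e_2<0\}$ therefore gives the conditional bound

$$EY_k^2\ge\frac{ca\|v'\|^2}{nK}\ge\frac{ca}{n^2}.$$

Each summand, including the factor $1/n$, is bounded by $C\sqrt K\delta_n/n=o(1/n)$. Thus $EY_k^4\le4(EY_k^2)^2$ for large $n$. Hölder's inequality and symmetry give $E\min(Y_k,0)\le-c\sqrt a/n$.

By the Efron–Stein inequality and the disjointness of the supports, the conditional variance of $\sum_k\min(Y_k,0)$ is at most $C\delta_n^2/n=o(\delta_n^4)$. Taking $\sigma_k=I(Y_k<0)$, we obtain
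$$\sum_k\sigma_kY_k\le-c\sqrt a\,\delta_n^2\quad\text{w.h.p.}$$

Only subjects in $\mathcal L$ change sign. Hence (F1) and (13)–(15) give
$$\mathbb P_nL(\lambda;s_\sigma,\hat b)^2\ge\{1-Ca-o_p(1)\}\|\lambda\|_*^2$$
for all $\lambda$. Combining this with (13), (14) and (17),

$$Q_n(s_\sigma)\le\{2-c\sqrt a+Ca\log(1/a)+o_p(1)\}K.$$

For any sufficiently small fixed $a$, the right side is w.h.p. at most $(2-c')K$ for some $c'>0$. Comparison with (16) shows that w.h.p. no global minimizer has norm at most $a_n$. ∎
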